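\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\TTT}{\mathcal{T}}
\newtheorem{thm}{Theorem}

\title{A One-Dimensional Approach to Error Bounds for Kernel Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel K-means is often run on an approximate kernel matrix in order to save memory. Pourkamali-Anaraki and Becker showed that an error $\EE$ in this matrix raises the clustering objective by at most $2\|\EE\|_*$, and by at most $\trace(\EE)$ for the best low-rank approximation. We obtain both bounds from a single identity, using only that the K-means cost of $n$ real numbers lies between zero and the sum of their squares. The argument needs no matrix norm inequality and ignores the signs of the eigenvalues of $\EE$. It also lowers the constant from $2$ to $1$, which we show is optimal.
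\end{abstract}

\section{Introduction}
Kernel K-means finds clusters with non-linear boundaries by applying K-means in a feature space~\cite{SSM}. It sees the $n$ samples only through their $n\times n$ kernel matrix $\K$. When $\K$ is too large to keep, one clusters with an approximation $\widehat{\K}=\K-\EE$ and asks how much worse the resulting partition can be.

The main theorem of Pourkamali-Anaraki and Becker~\cite[Theorem~1]{PB} gives two answers: the loss is at most $2\|\EE\|_*$ in general, and at most $\trace(\EE)$ when $\widehat{\K}$ is the best rank $r$ approximation. Their proof rests on the duality between the trace norm and the spectral norm.

The purpose of this paper is to show that the two answers are one inequality, which has a more elementary proof than the original. We regard each eigenvector of $\EE$ as a data set on the real line, whose clustering cost is a number in $[0,1]$. Changing the partition can move that number by at most $1$, so the loss is at most $\|\EE\|_*$ (Theorem~\ref{thm:main}). Examples in the plane show that no smaller constant works (Theorem~\ref{thm:sharp}); they play no part in the proof of the bound.

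\subsection{Notation}
Vectors and matrices are real and are set in bold. The $j$-th entry of $\uu$ is $u_j$, and $\II$ is the $n\times n$ identity. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $\EE$ with eigenvalues $\lambda_1,\ldots,\lambda_n$, the trace norm is $\|\EE\|_*=\trace((\EE^T\EE)^{1/2})=\sum_i|\lambda_i|$. The plain letter $K$ is the number of clusters.

\section{Preliminaries}
\subsection{K-means Clustering on the Line}
Let $\SSS=\{\SSS_1,\ldots,\SSS_K\}$ be a partition of $\{1,\ldots,n\}$ into $K$ non-empty clusters. Its indicator matrix $\CC\in\R^{K\times n}$ has $(k,j)$ entry $1/\sqrt{|\SSS_k|}$ if $j\in\SSS_k$, and $0$ otherwise. These matrices form a finite set $\mathcal{C}$. We use a partition and its indicator matrix interchangeably as the argument of an objective.

View $\uu\in\R^n$ as $n$ samples on the line, and let $\mu_k$ be the mean of those in $\SSS_k$. Multiplication by $\CC^T\CC$ replaces every sample by the mean of its cluster. The K-means cost of $\uu$ is therefore
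\begin{equation}\label{eq:line}
\FFF_{\uu}(\CC)=\|(\II-\CC^T\CC)\uu\|_2^2
=\sum_{k=1}^K\sum_{j\in\SSS_k}(u_j-\mu_k)^2
=\|\uu\|_2^2-\sum_{k=1}^K|\SSS_k|\,\mu_k^2,
\end{equation}
where the last step expands the square. In particular,
\begin{equation}\label{eq:unit}
0\le\FFF_{\uu}(\CC)\le 1\qquad\text{whenever }\|\uu\|_2=1.
\end{equation}

\subsection{The Kernel K-means Objective}
For a symmetric positive semidefinite kernel matrix $\K$, the Kernel K-means objective is
\begin{equation}\label{eq:objective}
\LLL(\CC)=\trace\left((\II-\CC^T\CC)\,\K\,(\II-\CC^T\CC)\right).
\end{equation}
We write $\widehat{\LLL}(\CC)$ for the same expression with $\widehat{\K}$ in place of $\K$. If $\widehat{\K}=\Y^T\Y$, as in~\cite{PB}, then $\widehat{\LLL}$ is the ordinary K-means objective for the columns of $\Y$.

As usual, the best rank $r$ approximation of $\K$ is its eigenvalue decomposition truncated to the $r$ largest eigenvalues, with ties broken arbitrarily.\footnote{The only property we use is that its error is positive semidefinite. This also follows directly if one defines it as a symmetric matrix minimizing $\|\K-\widehat{\K}\|_F$ among all matrices of rank at most $r$. Let $\EE\uu=\lambda\uu$ with $\|\uu\|_2=1$. The matrix $(\II+t\uu\uu^T)\widehat{\K}$ has rank at most $r$, and its squared error has derivative $-2\lambda\,\uu^T\widehat{\K}\uu$ at $t=0$. This must vanish, so either $\lambda=0$ or $\lambda=\uu^T(\K-\widehat{\K})\uu=\uu^T\K\uu\ge0$.}

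\subsection{Prior Work on Approximation Guarantees}\label{sec:prior}
The proof in~\cite{PB} is a one-sentence outline that invokes the properties of $\CC$ and H\"older's inequality. Written out, as we read it, it has four steps.
\begin{enumerate}
\item[(i)] Verify that $\PP=\II-\CC^T\CC$ is an orthogonal projection, so that $\|\PP\|_2\le1$.
\item[(ii)] Use $\PP^2=\PP$ and cyclicity of the trace to get $\LLL(\CC)-\widehat{\LLL}(\CC)=\trace(\PP\EE)$.
\item[(iii)] Apply the matrix H\"older inequality $|\trace(\PP\EE)|\le\|\PP\|_2\|\EE\|_*$ at each of the two optimal partitions, which gives $2\|\EE\|_*$.
\item[(iv)] For positive semidefinite $\EE$, redo the estimate, discarding one of the two terms by its sign, which gives $\trace(\EE)$.
\end{enumerate}

The argument closest to ours is that of Cohen, Elder, Musco, Musco and Persu~\cite[Lemmas~5 and~6]{CEMMP}. They expand the error in its eigenvectors and note that a projection gives each eigenvalue a weight in $[0,1]$, and we borrow this expansion. For positive semidefinite $\EE$, their proof already yields the bound $\trace(\EE)$, and even the sum of the $K$ largest eigenvalues. They treat indefinite errors in a separate lemma, taking absolute values for one projection at a time, so that the error is again paid twice. Their framework leads to relative-error guarantees for Nystr\"om approximations~\cite{MM17,WGM}, and a simplified account of it appears in~\cite{MM20}. For incomplete Cholesky factorizations, Chen, Zhou and Ma~\cite{CZM} use the Cauchy--Schwarz inequality and reach $2\sqrt{K}\trace(\EE)$.

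The underlying linear algebra is classical. The fact that $\trace(\PP\EE)$ stays in an interval of length $\|\EE\|_*$ as $\PP$ ranges over orthogonal projections is familiar from Helstrom's work on quantum detection~\cite{Helstrom}. We have not seen it used to remove the factor $2$ in~\cite{PB}. No result mentioned in this subsection is assumed below.

\section{Approximate Kernel K-means Clustering}\label{sec:main}
We now compare the partition chosen with $\widehat{\K}$ to the one chosen with $\K$. The idea is to subtract their objective values before making any estimate. The following statement contains~\cite[Theorem~1]{PB}, which assumes $\widehat{\K}=\Y^T\Y$ and has $2\|\EE\|_*$ on the right side of~\eqref{eq:main}.

\begin{thm}\label{thm:main}
Let $\K$ be a kernel matrix, let $\widehat{\K}=\K-\EE$ be any symmetric matrix, and let
\[
\CC^*\in\argmin_{\CC\in\mathcal{C}}\LLL(\CC),\qquad
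\widehat{\CC}\in\argmin_{\CC\in\mathcal{C}}\widehat{\LLL}(\CC).
\]
Then
\begin{equation}\label{eq:main}
\LLL(\widehat{\CC})-\LLL(\CC^*)\le\|\EE\|_*.
\end{equation}
When $\widehat{\K}$ is the best rank $r$ approximation of $\K$, the error $\EE$ is positive semidefinite and the right side equals $\trace(\EE)$.
\end{thm}

\begin{proof}
Write $\EE=\sum_i\lambda_i\uu_i\uu_i^T$ with orthonormal eigenvectors $\uu_i$. Substituting $\K=\widehat{\K}+\EE$ in~\eqref{eq:objective} and using $\trace(\z\z^T)=\|\z\|_2^2$ gives $\LLL=\widehat{\LLL}+\sum_i\lambda_i\FFF_{\uu_i}$. Hence
\begin{equation}\label{eq:proof}
\LLL(\widehat{\CC})-\LLL(\CC^*)
=\underbrace{\widehat{\LLL}(\widehat{\CC})-\widehat{\LLL}(\CC^*)}_{\le\,0\text{ by the choice of }\widehat{\CC}}
+\sum_{i=1}^n\lambda_i\underbrace{\left(\FFF_{\uu_i}(\widehat{\CC})-\FFF_{\uu_i}(\CC^*)\right)}_{\in\,[-1,1]\text{ by \eqref{eq:unit}}}
\le\sum_{i=1}^n|\lambda_i|=\|\EE\|_*.
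\end{equation}
For the best rank $r$ approximation, each $\lambda_i$ is zero or a discarded eigenvalue of $\K$. Thus $\lambda_i\ge0$ and $\sum_i|\lambda_i|=\trace(\EE)$.
\end{proof}

The only tool is the spectral theorem, which is already needed to define $\|\EE\|_*$. The scalar identity~\eqref{eq:line} takes the place of the projection algebra in steps (i) and (ii) of Section~\ref{sec:prior}. The duality theorem in step (iii) is replaced by the remark that two numbers in $[0,1]$ differ by at most $1$. Step (iv) disappears, because there is no lost factor of $2$ to recover.

\section{Sharpness of the Bound}
It is remarked in~\cite{PB}, without a construction, that the loss can be as large as $\frac12\|\EE\|_*$. The one-dimensional view shows how to come arbitrarily close to $\|\EE\|_*$: the approximation should discard a direction that costs $1$ under one partition and $0$ under another.

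\begin{thm}\label{thm:sharp}
Let $2\le K<n$ and $\delta>0$. Put $\rho=n/(n+1)$ if $K=2$ and $n$ is odd, and $\rho=1$ otherwise. There are $n$ samples in $\R^2$ such that, for the linear kernel and its best rank $1$ approximation, $\|\EE\|_*=\trace(\EE)=1$, exactly one partition minimizes $\widehat{\LLL}$, and
\[
\LLL(\widehat{\CC})-\LLL(\CC^*)\ge\rho-\delta.
\]
\end{thm}

\begin{proof}
We first choose a unit vector $\vv$ and $K$-partitions $\SSS$ and $\TTT$ such that $\vv$ sums to zero on every cluster of $\SSS$ and $\FFF_{\vv}(\TTT)=1-\rho$.

If $K\ge3$, take $\vv=(1,-1,0,\ldots,0)^T/\sqrt2$. Let $\SSS$ have $\{1,2\}$ as a cluster, and let $\TTT$ have $\{1\}$ and $\{2\}$ as clusters. Both exist since $3\le K<n$, and $\FFF_{\vv}(\TTT)=0$.

If $K=2$, put $m=\lfloor n/2\rfloor$ and $v_j=(-1)^j/\sqrt{2m}$ for $j\le2m$, with $v_n=0$ when $n$ is odd. Let $\SSS=\{\{1,2\},\{3,\ldots,n\}\}$, and let $\TTT$ separate the odd indices from the even ones. For even $n$ we have $\FFF_{\vv}(\TTT)=0$. For odd $n$, only the cluster of odd indices contributes, and its cost is $\frac12-\frac{m}{2(m+1)}=\frac1{n+1}$.

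Now fix $\varepsilon>0$ with $nK^2\varepsilon^2\le\delta$. Set $y_j=1+k\varepsilon$ for $j\in\SSS_k$, and take the samples $\x_j=(y_j,v_j)^T$. Then $\K=\y\y^T+\vv\vv^T$, where $\y^T\vv=0$ and $\|\y\|_2>1=\|\vv\|_2$. Hence $\widehat{\K}=\y\y^T$ and $\EE=\vv\vv^T$, so that $\widehat{\LLL}=\FFF_{\y}$ and $\LLL=\FFF_{\y}+\FFF_{\vv}$.

The level sets of $\y$ are the $K$ clusters of $\SSS$. Therefore $\SSS$ is the only $K$-partition on which $\FFF_{\y}$ vanishes, and it is the partition given by $\widehat{\CC}$. All cluster means of $\vv$ under $\SSS$ are zero, so $\LLL(\widehat{\CC})=1$ by~\eqref{eq:line}. On the other hand, the entries of $\y$ lie within $K\varepsilon$ of each other, and so
\[
\LLL(\CC^*)\le\FFF_{\y}(\TTT)+\FFF_{\vv}(\TTT)\le nK^2\varepsilon^2+1-\rho\le\delta+1-\rho.\qedhere
\]
\end{proof}

Thus the constant in Theorem~\ref{thm:main} cannot be lowered, even for best low-rank approximations. Since $\rho\ge3/4$, the remark in~\cite{PB} also follows for all $2\le K<n$. For $K=1$ or $K=n$ there is only one partition, and the loss is zero.

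\section{Conclusions}
We derived both error bounds of~\cite{PB} from one identity, which expresses the effect of a kernel approximation through K-means problems on the line. The proof uses neither norm duality nor a separate estimate for semidefinite errors. It applies to every symmetric approximation of the kernel matrix and gives the optimal constant in front of the trace norm.

\begin{thebibliography}{9}
\bibitem{SSM} B.~Sch\"olkopf, A.~Smola, and K.-R.~M\"uller, ``Nonlinear component analysis as a kernel eigenvalue problem,'' \emph{Neural Computation}, vol.~10, no.~5, pp.~1299--1319, 1998.

\bibitem{PB} F.~Pourkamali-Anaraki and S.~Becker, ``A randomized approach to efficient kernel clustering,'' in \emph{IEEE Global Conference on Signal and Information Processing}, 2016. arXiv:1608.07597.

\bibitem{CEMMP} M.~B.~Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu, ``Dimensionality reduction for $k$-means clustering and low rank approximation,'' in \emph{ACM Symposium on Theory of Computing}, 2015. Lemma numbers refer to arXiv:1410.6801.

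\bibitem{MM17} C.~Musco and C.~Musco, ``Recursive sampling for the Nystr\"om method,'' in \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1605.07583.

\bibitem{WGM} S.~Wang, A.~Gittens, and M.~W.~Mahoney, ``Scalable kernel K-means clustering with Nystr\"om approximation: Relative-error bounds,'' \emph{Journal of Machine Learning Research}, vol.~20, 2019. arXiv:1706.02803.

\bibitem{MM20} C.~Musco and C.~Musco, ``Projection-cost-preserving sketches: Proof strategies and constructions,'' arXiv:2004.08434, 2020.

\bibitem{CZM} L.~Chen, S.~Zhou, and J.~Ma, ``Fast kernel $k$-means clustering using incomplete Cholesky factorization,'' arXiv:2002.02846, 2020.

\bibitem{Helstrom} C.~W.~Helstrom, \emph{Quantum Detection and Estimation Theory}, Academic Press, 1976.
\end{thebibliography}

\end{document}
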